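# Individually Fair Gradient Boosting Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to train boosted decision trees that are provably individually fair. The existing guarantee for fair boosting assumes Lipschitz losses, which excludes trees, and needs exponentially many samples in the dimension. We give a polynomial-time algorithm that uses an ordinary tree learner. It smooths each tree with Gaussian noise and shifts the noise toward the directions on which earlier trees relied. For every Mahalanobis fair metric and every data distribution, the output is Lipschitz on the whole input space. Its distributionally robust risk matches, up to any fixed error, that of the best ensemble of bounded weight facing an adversary with $O(k)$ times the budget. Here $k$ is the number of features per tree. This factor does not depend on the dimension or the metric, and the sample complexity is that of ordinary boosting. We also show that the factor cannot be reduced to $k^{1-\eta}$ unless $\mathrm{NP}=\mathrm{RP}$, whatever kind of model the learner outputs.

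## 1 Introduction

Machine learning (ML) models that screen loan or job applicants are expected to give similar applicants similar scores. Dwork et al. (2012) formalized this as *individual fairness*: the model should be Lipschitz with respect to a task-specific fair metric. The data in such applications are usually tabular, and the preferred model is often a gradient boosted ensemble of decision trees. Trees are discontinuous, so the gradient-based adversary used to train fair neural networks (Yurochkin et al., 2020) is unavailable. An exact adversary would have to solve an NP-hard problem (Kantchelian et al., 2016).

Vargo et al. (2021) responded with an adversary that only moves mass between training points. Their analysis leaves the motivating question open. It assumes that the losses are Lipschitz in the input, which fails for trees. Its error bound is also of order $n^{-1/(2d)}$, because in high dimension a training point may have no similar training points. Can trees be boosted, with polynomial time and data, into a model that is fair against the *unrestricted* adversary?

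We show that they can, provided the benchmark ensemble faces a larger adversarial budget, and that this proviso is necessary. Our main contributions are:

1. We develop a boosting algorithm whose output satisfies the Lipschitz condition for **all** pairs of individuals, with a dimension-free constant. One eigenvalue computation certifies this.
2. We show that the output competes with the best robust ensemble, with no assumption on the data distribution. For trees on $k$ features, the budget is inflated by a factor $O(k)$, and the sample size is logarithmic in the dimension.
3. We show that no polynomial-time learner achieves inflation $k^{1-\eta}$, for any $\eta>0$, unless $\mathrm{NP}=\mathrm{RP}$. Thus the computational price of fair boosting is governed by the number of features in one tree.

## 2 Enforcing individual fairness with adaptive noise

Let $(X,Y)\sim P_*$ take values in $\mathbb R^d\times\{\pm1\}$, and let $(x_i,y_i)_{i=1}^n$ be an i.i.d. sample. The fair metric is
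$$d_x(x,x')=\|A(x-x')\|_2,$$
where $A\in\mathbb R^{p\times d}$ has rank $p$. This includes the sensitive-subspace metrics of Yurochkin et al. (2020) and Vargo et al. (2021). Section 4 treats other metrics. Put $A^+=A^\top(AA^\top)^{-1}$ and $\Pi=A^+A$. Then $\Pi$ projects out the sensitive subspace $\ker A$, and
$$d_x(x,\Pi x+A^+\xi)=\|\xi\|_2\qquad\text{for all }\xi\in\mathbb R^p .$$

For a convex loss $\ell$, write $R(f)=\mathbb E\,\ell(Yf(X))$ for the risk. Distributionally robust fairness (Yurochkin et al., 2020) asks for a small value of the robust risk
$$L_\epsilon(f)=\sup\big\{\mathbb E\,\ell(Yf(X')):\ \mathbb E\,d_x^2(X,X')\le\epsilon\big\}.$$
The supremum is over all $\mathbb R^d$-valued $X'$ jointly distributed with $(X,Y)$. Equivalently, it is over the Wasserstein ball with cost $d_x^2$ and fixed labels.

Given a class $\mathcal H$ of base learners, let $\mathcal F_B$ be the set of finite sums $\sum_ja_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|a_j|\le B$. Our benchmark is
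$$\mathrm{OPT}_\rho=\inf_{f\in\mathcal F_B}L_\rho(f\circ\Pi).$$
Projection costs the adversary nothing, so $L_\rho(f\circ\Pi)\le L_\rho(f)$. We therefore compete with ensembles on both the raw and the projected features.

### 2.1 Smoothing a single tree

Fix $\rho>0$, and let $\mathcal W=\{W\in\mathbb R^{p\times p}:W\succeq0,\ \operatorname{tr}W\le1\}$. For $W\in\mathcal W$ define
$$K_Wf(x)=\mathbb E\,f(\Pi x+A^+\xi),\qquad \xi\sim N(0,\rho W).$$
Adding this noise is a feasible move for an adversary with budget $\rho$. By Jensen's inequality,
$$R(K_Wf)\le L_\rho(f\circ\Pi)\qquad\text{for every }W\in\mathcal W.\tag{1}$$

Now suppose $h:\mathbb R^d\to[-1,1]$ depends only on a set $I$ of at most $k$ coordinates. Let the columns of $V$ be a basis for the span of the rows of $A^+$ indexed by $I$. For $W\succ0$ define the *sensitivity matrix*
$$M(h,W)=V(V^\top WV)^{-1}V^\top,$$
which we take to be zero if the span is trivial.

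**Lemma 2.1.** *Let $M=M(h,W)$. Then $W^{1/2}MW^{1/2}$ is an orthogonal projector of rank at most $k$. For all $x,x'$, with $v=A(x-x')$,*
$$|K_Wh(x)-K_Wh(x')|^2\le\frac{2}{\pi\rho}\,v^\top Mv .$$

With isotropic noise $W=I/p$, the lemma gives a Lipschitz constant of order $\sqrt{p/\rho}$. The dimension appears because the budget is spread over all directions. However, the lemma also gives $\langle M,W\rangle\le k$ for every $W$, and (1) says that a robust ensemble tolerates every $W$. *We may therefore change the covariance in each boosting round at no cost to the accuracy guarantee.* We use this freedom to keep all eigenvalues of the average sensitivity matrix at $O(k)$.

### 2.2 Functional gradient descent with adaptive noise

**Algorithm 1** (Fair boosting with adaptive noise)

**Input:** training data, matrix $A$, noise budget $\rho$, total weight $b$, number of rounds $T$.

Set $F_0=0$ and $S_1=0\in\mathbb R^{p\times p}$. For $t=1,\dots,T$:

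1. Let $W_t$ maximize $\Psi_t(W)=\langle S_t,W\rangle+\log\det W$ over $\mathcal W$.
2. Compute the pseudo-residuals $r_i=-y_i\ell'(y_iF_{t-1}(x_i))$.
3. Draw fresh independent $\xi_i\sim N(0,\rho W_t)$ and put $\tilde x_i=\Pi x_i+A^+\xi_i$.
4. Fit a base learner $h_t\in\mathcal H$ to $(\tilde x_i,r_i)_{i=1}^n$.
5. Set $F_t=(1-\frac1t)F_{t-1}+\frac btK_{W_t}h_t$.
6. Set $M_t=M(h_t,W_t)$ and $S_{t+1}=S_t+\frac12M_t$.

**Return** $F_T=\frac bT\sum_{t=1}^TK_{W_t}h_t$.

Step 1 need not be exact. We only require a positive definite $W_t\in\mathcal W$ with
$$\langle S_t+W_t^{-1},\,W-W_t\rangle\le\tfrac1{20}\qquad\text{for all }W\in\mathcal W.\tag{2}$$
The exact maximizer satisfies (2) with right side zero.

The matrix $S_t$ records the directions in which the ensemble is already sensitive, and Step 1 assigns more noise to them. The output consists of soft trees. Some softening is unavoidable, since a piecewise constant Lipschitz function on $\mathbb R^d$ is constant.

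### 2.3 Related work

**Enforcing individual fairness.** Vargo et al. (2021) approximate the robust risk of every model in a class. We instead construct one model whose fairness needs no estimation. Rothblum and Yona (2018) obtain fairness for most independently drawn pairs, and show under cryptographic assumptions that fairness for all pairs can be intractable. Yeom and Fredrikson (2020) obtain individual fairness by smoothing a given model with fixed noise.

**Robust trees and randomized smoothing.** Andriushchenko and Hein (2019) boost trees on an upper bound for the $\ell_\infty$-robust loss, which they treat exactly for stumps. Calzavara et al. (2024) restrict ensembles so that they are easy to verify. Horváth et al. (2022) boost stump ensembles under isotropic smoothing. Smoothing certificates such as Lemma 2.1 are standard (Cohen et al., 2019), and Eiras et al. (2022) tune anisotropic noise separately for each input. To our knowledge, no earlier efficient method competes with the best robust tree ensemble for general Mahalanobis metrics with a dimension-free loss.

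**Robust learning.** Montasser (2026) and Hanneke and Shaeiri (2026) learn VC classes robustly with sample size linear in the VC dimension. They assume an oracle for robust empirical risk minimization, whereas we use only a standard weak learner. Bubeck et al. (2019) and Degwekar et al. (2019) prove hardness of robust learning under cryptographic assumptions.

**Tools.** Step 5 is the greedy convex update analyzed by Zhang (2003). Step 1 is follow-the-regularized-leader with a log-determinant regularizer (see Christiano, 2014), in the spirit of barrier methods for spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015). Our lower bound encodes labels by cosets of a linear code, as Degwekar et al. (2019) do. It also uses the linearization of Label Cover of Arora et al. (1997), the PCP of Minzer and Zheng (2024), and the selector argument of Selman (1979).

## 3 Theoretical results

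We first state the assumptions. None concerns $P_*$ or the continuity of the base learners. Proofs are in Appendix A, and we adopt the usual measurability conventions for suprema.

**Assumption 3.1 (base class).** Each $h\in\mathcal H$ maps $\mathbb R^d$ to $[-1,1]$ and depends on at most $k$ coordinates. The class is closed under negation and under translation of the input.

**Assumption 3.2 (loss).** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz, and $\ell'$ is $\beta$-Lipschitz.

**Assumption 3.3 (weak learner).** For some $\gamma\in(0,1]$, Step 4 returns $h_t$ with
$$\sum_ir_ih_t(\tilde x_i)\ge\gamma\sup_{h\in\mathcal H}\sum_ir_ih(\tilde x_i).$$

Let $\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(z_i)$, with independent uniform signs $\sigma_i$, be the ordinary Rademacher complexity of $\mathcal H$.

**Theorem 3.4.** *Under Assumptions 3.1–3.3, run Algorithm 1 with $b=B/\gamma$ and $T\ge p/k$.*

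*(i) For every training set and every realization of the noise,*
$$|F_T(x)-F_T(x')|\le2b\sqrt{k/\rho}\;d_x(x,x')\qquad\text{for all }x,x'\in\mathbb R^d.$$

*(ii) With probability at least $1-\delta$, we have $R(F_T)\le\mathrm{OPT}_\rho+\mathcal E$, where*
$$\mathcal E=8b\,\mathfrak R_n+4b\sqrt{\frac{2\log(3/\delta)}{n}}+\frac{2\beta b^2(1+\log T)}{T}.$$

*(iii) On the same event, for all $\epsilon\ge0$,*
$$L_\epsilon(F_T)\le\mathrm{OPT}_\rho+2b\sqrt{k\epsilon/\rho}+\mathcal E .$$

Let $\mathcal T_{k,s}$ be the class of axis-aligned trees with leaf values in $[-1,1]$ and at most $s$ splits, made on at most $k$ distinct features.

**Corollary 3.5.** *Let $\mathcal H=\mathcal T_{k,s}$, let $\ell(z)=\log(1+e^{-z})$, and let $B\ge1$, $\epsilon>0$ and $\alpha,\delta\in(0,1)$. With*
$$n=\tilde O\!\left(\frac{B^2\,(s\log (2d)+\log(1/\delta))}{\alpha^2}\right),\qquad T=\lceil p/k\rceil+\tilde O(B^2/\alpha),$$
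*Algorithm 1 returns, with probability at least $1-\delta$, a model satisfying*
$$L_\epsilon(F_T)\le\mathrm{OPT}_{\kappa\epsilon}+\alpha,\qquad\kappa=16B^2k/\alpha^2 .$$
*For fixed $s$, the running time is polynomial in $d$, $B$, $1/\alpha$ and $\log(1/\delta)$.*

Here $\tilde O$ hides a factor logarithmic in its argument. A tree of depth $D$ is a weighted sum of its leaf indicators. Ensembles of such trees are therefore also covered with $k=s=D$, when $B$ bounds the sum of the absolute leaf values.

One practical consequence is a fairness certificate that requires no data. The proof of part (i) shows that $F_T$ has Lipschitz constant at most
$$b\sqrt{\frac{2}{\pi\rho}\,\lambda_{\max}\Big(\frac1T\sum_{t}M_t\Big)},\tag{3}$$
which an auditor can compute from the model alone.

We next show that the inflation $\kappa$ is necessary, even for a much easier task. An *efficient learner* is a randomized polynomial-time algorithm that receives $A$, $\epsilon$ and samples from $P_*$, all rational. It may output any model $F$ that can be evaluated to constant accuracy in randomized polynomial time. For the logistic loss, we say that it *achieves inflation $\kappa$ at level $\alpha$* if
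$$\mathrm{OPT}_{\kappa\epsilon}\le\alpha\quad\Longrightarrow\quad L_\epsilon(F)\le\log2-\alpha\ \text{ with probability at least }2/3 .$$
The zero model has risk $\log 2$, so the learner only has to beat a coin flip when a nearly perfect ensemble exists.

**Theorem 3.6.** *Fix $\alpha\in(0,1/5)$ and $\eta\in(0,1)$, and assume $\mathrm{NP}\ne\mathrm{RP}$.*

*(i) Let $B=\log(4/\alpha)$ and $\mathcal H=\mathcal T_{k,2^k}$. For every sufficiently large constant $k$, no efficient learner achieves inflation $k^{1-\eta}$ at level $\alpha$, even for the Euclidean metric.*

*(ii) Let $\mathcal H=\mathcal T_{1,1}$ be the class of stumps. For every sufficiently large constant $B$, no efficient learner achieves inflation $(\log B)^{1-\eta}$ at level $\alpha$ for all Mahalanobis metrics.*

In the setting of part (i), Corollary 3.5 achieves inflation $O_\alpha(k)$. The best efficiently achievable inflation is thus $k^{1-o(1)}$. Part (ii) shows that some dependence on $B$ is also necessary.

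## 4 Implementation and other fair metrics

Step 1 has the solution $W_t=(\lambda I-S_t)^{-1}$, where $\lambda>\lambda_{\max}(S_t)$ makes the trace equal to one. It takes one eigendecomposition and a bisection. A smoothed tree is a Gaussian integral in at most $k$ dimensions and can be evaluated by sampling. Apart from the call to the tree learner, a round takes time linear in $n$, and no $n\times n$ transport problem arises.

Polynomially many bits of precision suffice:

- Condition (2) and Lemma A.1 give $W_t^{-1}\preceq O(p+kT)I$, so the tolerance in (2) lets us round $W_t$.
- An error $\nu$ in the values $F_{t-1}(x_i)$ changes each residual by at most $\beta\nu$. This adds at most $2b\beta\nu$ to the error term in (4) below, and hence to $\mathcal E$.
- Exhaustive tree search needs only the order of the $\tilde x_i$ in each coordinate, and thresholds between them. Each coordinate is identically zero or has variance at least $2^{-\mathrm{poly}}$, so polynomially many bits determine these with overwhelming probability.

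Changing the noise family extends the method to other metrics. Part (a) below applies when several stakeholders propose metrics and individuals count as similar only if all of them agree. Part (b) includes every weighted $\ell_q$ norm, $1\le q\le\infty$.

**Theorem 4.1.** *With the noise families of Appendix A.3, Theorem 3.4 holds for the following metrics, with the factor $2b\sqrt{k/\rho}$ in (i) and (iii) replaced as stated.*

*(a) For the maximum of $m$ Mahalanobis metrics, the factor is $4b\sqrt{k\log(2m)/\rho}$.*

*(b) For any norm on $\mathbb R^d$ invariant under sign changes of the coordinates, the factor is $6bk/\sqrt\rho$. Here $p=d$, and $\mathrm{OPT}_\rho$ may be replaced by the smaller quantity*
$$\inf_{f\in\mathcal F_B}\mathbb E\sup_{\|x'-X\|\le\sqrt\rho}\ell(Yf(x')).$$

Part (b) also yields a dimension-free guarantee against $\ell_\infty$ adversarial examples. For smoothing of arbitrary classifiers, a dimension-dependent loss is known (Blum et al., 2020). We avoid it because each tree reads few features.

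## 5 Summary and discussion

Adapting the smoothing noise across boosting rounds turns an ordinary tree learner into a learner of certifiably individually fair models. The dimension affects the running time, and enters the sample size logarithmically, but it does not affect the trade-off between fairness and accuracy. That trade-off loses a factor of order $k$ in the budget, and the exponent of $k$ is optimal unless $\mathrm{NP}=\mathrm{RP}$.

We have not determined the optimal dependence on $B$ and $\alpha$. The lower bound is tight in the number of features per tree, but its trees have up to $2^k$ splits. Our benchmark must withstand perturbations in all of $\mathbb R^d$, including those that leave the support of the data. Finally, we have not evaluated the algorithm empirically.

## A Proofs of theoretical results

### A.1 Fairness

**Proof of Lemma 2.1.** The matrix $W^{1/2}MW^{1/2}$ is the orthogonal projector onto the column span of $W^{1/2}V$, which has dimension at most $k$.

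The value $h(\Pi x+A^+\xi)=h(A^+(Ax+\xi))$ is a function of $V^\top(Ax+\xi)$. This vector is Gaussian with mean $V^\top Ax$ and covariance $\rho V^\top WV$. Replacing $x$ by $x'$ moves the mean by Mahalanobis distance $a=\sqrt{v^\top Mv/\rho}$. The two Gaussians are thus at total variation distance $\mathbb P(|N(0,1)|\le a/2)\le a/\sqrt{2\pi}$. Since $|h|\le1$, the two expectations differ by at most $a\sqrt{2/\pi}$. ∎

The next lemma allows a general set $\mathcal W$, and it holds however the trees are chosen.

**Lemma A.1.** *Let $\mathcal W$ be a compact convex set of positive semidefinite $p\times p$ matrices. Let $S_t=\frac12\sum_{j<t}M_j$. Suppose each $W_t\in\mathcal W$ is positive definite and satisfies (2), and each $W_t^{1/2}M_tW_t^{1/2}$ is an orthogonal projector of rank at most $k$, where $k\ge1$. Then*
$$\Big\langle\sum_{t=1}^TM_t,\,W\Big\rangle\le3(kT+p)\qquad\text{for all }W\in\mathcal W.$$

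**Proof.** Put $J=W_t^{-1}-\frac12M_t$. The eigenvalues of $W_t^{1/2}JW_t^{1/2}$ are $1$ or $\frac12$, and at most $k$ of them equal $\frac12$. Hence $J\succ0$ and
$$-\log\det J\le\log\det W_t+k\log2.$$
For positive definite $W\in\mathcal W$, apply $\log z\le z-1$ to the eigenvalues of $J^{1/2}WJ^{1/2}$. This gives $\log\det W\le\langle J,W\rangle-p-\log\det J$. Therefore
$$\begin{aligned}
\Psi_{t+1}(W)&=\langle S_t+\tfrac12M_t,W\rangle+\log\det W\\
&\le\langle S_t+W_t^{-1},W\rangle-p+\log\det W_t+k\log2\\
&\le\Psi_t(W_t)+\tfrac1{20}+k\log2,
\end{aligned}$$
where the last line uses (2) and $\langle W_t^{-1},W_t\rangle=p$. Thus $\max\Psi_{t+1}\le\max\Psi_t+\frac34k$.

Let $W^\circ$ maximize $\Psi_1=\log\det$ over $\mathcal W$, and take any $W\in\mathcal W$. Since $S_{T+1}\succeq0$ and $\frac12(W+W^\circ)\succeq\frac12W^\circ$,
$$\tfrac12\langle S_{T+1},W\rangle+\log\det W^\circ-p\log2\le\Psi_{T+1}\big(\tfrac12(W+W^\circ)\big)\le\log\det W^\circ+\tfrac34kT.$$
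The claim follows from $\sum_tM_t=2S_{T+1}$ and $4\log2<3$. ∎

**Proof of Theorem 3.4(i).** Let $\bar M=\frac1T\sum_tM_t$. Lemma A.1, applied to $W=uu^\top$ for unit vectors $u$, gives $\lambda_{\max}(\bar M)\le3(k+p/T)\le6k$. With $v=A(x-x')$, Lemma 2.1 and the Cauchy–Schwarz inequality give
$$|F_T(x)-F_T(x')|\le\frac bT\sum_t\sqrt{\frac{2\,v^\top M_tv}{\pi\rho}}\le b\sqrt{\frac{2\,v^\top\bar Mv}{\pi\rho}}\le b\sqrt{\frac{12k}{\pi\rho}}\,\|v\|_2 .$$
Since $12/\pi<4$, this proves (i). It also proves (3). ∎

### A.2 Convergence and generalization

We use the standard symmetrization, contraction, bounded differences and Massart inequalities (see Mohri et al., 2018).

**Proof of Theorem 3.4(ii) and (iii).** Write $\hat R$ for the empirical risk, $K_t$ for $K_{W_t}$, and $\langle r,g\rangle_n=\frac1n\sum_ir_ig(x_i)$. Put
$$\Delta=2\mathfrak R_n+\sqrt{2\log(3/\delta)/n}.$$

*Step 1: one noise draw per point suffices.* In round $t$ define
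$$D_t=\sup_{h\in\mathcal H}\Big|\frac1n\sum_ir_ih(\tilde x_i)-\langle r,K_th\rangle_n\Big|.$$
Condition on the sample and on the earlier rounds. Then $W_t$ and the $r_i\in[-1,1]$ are fixed, the $\tilde x_i$ are independent, and $\mathbb E\,h(\tilde x_i)=K_th(x_i)$. By symmetrization and contraction, the conditional mean of $D_t$ is at most $2\mathfrak R_n$.

Changing one $\tilde x_i$ changes $D_t$ by at most $2/n$. Hence $\mathbb E\,e^{\lambda(D_t-2\mathfrak R_n)}\le e^{\lambda^2/(2n)}$ for all $\lambda>0$. By convexity of the exponential, $\bar D=\frac1T\sum_tD_t$ satisfies the same bound. So $\bar D\le\Delta$ with probability at least $1-\delta/3$.

*Step 2: descent toward a moving target.* Fix $f\in\mathcal F_B$ and let $g_t=K_th_t$. Assumption 3.3 gives
$$\langle r,g_t\rangle_n\ge\gamma\sup_h\langle r,K_th\rangle_n-2D_t.$$
Since $\mathcal H$ is closed under negation, $\langle r,K_tf\rangle_n\le B\sup_h\langle r,K_th\rangle_n$. As $b\gamma=B$, we obtain
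$$\langle r,bg_t\rangle_n\ge\langle r,K_tf\rangle_n-2bD_t.\tag{4}$$
Note that $|bg_t-F_{t-1}|\le2b$. Using the smoothness of $\ell$, then (4), then the convexity of $\ell$,
$$\begin{aligned}
\hat R(F_t)&\le\hat R(F_{t-1})-\frac1t\langle r,bg_t-F_{t-1}\rangle_n+\frac{2\beta b^2}{t^2}\\
&\le\hat R(F_{t-1})-\frac1t\langle r,K_tf-F_{t-1}\rangle_n+\frac{2bD_t}t+\frac{2\beta b^2}{t^2}\\
&\le\Big(1-\frac1t\Big)\hat R(F_{t-1})+\frac1t\hat R(K_tf)+\frac{2bD_t}t+\frac{2\beta b^2}{t^2}.
\end{aligned}$$
Multiply by $t$ and sum over $t$. The sum telescopes to
$$\hat R(F_T)\le\frac1T\sum_t\hat R(K_tf)+2b\bar D+\frac{2\beta b^2(1+\log T)}{T}.\tag{5}$$

*Step 3: smoothing adds no statistical complexity.* Let $\mathcal G$ consist of the functions $x\mapsto b\int h(\Pi x)\,d\mu(h)$, where $\mu$ is a probability distribution on $\mathcal H$. Since $\mathcal H$ is closed under translation and negation, $\mathcal G$ contains $F_T$. It also contains $K_Wf$ for all $W\in\mathcal W$ and $f\in\mathcal F_B$.

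Taking mixtures does not increase Rademacher complexity, so that of $\mathcal G$ is at most $b\mathfrak R_n$. The losses of its members lie in an interval of length at most $2b$. Symmetrization, contraction and bounded differences, applied to each tail, give
$$\sup_{G\in\mathcal G}|R(G)-\hat R(G)|\le b\Delta$$
with probability at least $1-2\delta/3$.

*Step 4: conclusion.* On the events of Steps 1 and 3, inequality (5) yields, for every $f\in\mathcal F_B$,
$$R(F_T)\le\frac1T\sum_tR(K_tf)+4b\Delta+\frac{2\beta b^2(1+\log T)}T.$$
Inequality (1) holds for every $W\in\mathcal W$, so it applies to the data-dependent $W_t$. The right side is thus at most $L_\rho(f\circ\Pi)+\mathcal E$. Taking the infimum over $f$ proves (ii).

Finally, $\mathbb E\,d_x^2(X,X')\le\epsilon$ implies $\mathbb E\,d_x(X,X')\le\sqrt\epsilon$. Since $\ell$ is 1-Lipschitz, (i) gives $L_\epsilon(F_T)\le R(F_T)+2b\sqrt{k\epsilon/\rho}$. This proves (iii). ∎

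**Proof of Corollary 3.5.** The logistic loss satisfies Assumption 3.2 with $\beta=1/4$. A linear function of the values of a tree on $n$ points is maximized by a tree with leaves in $\{\pm1\}$. Counting shapes, splits and leaf signs, such trees induce at most $4^s(d(n+1))^s2^{s+1}$ patterns.

Massart's lemma therefore gives $\mathfrak R_n=O(\sqrt{s\log(2nd)/n})$. Enumerating the patterns implements Assumption 3.3 with $\gamma=1$ in time $(2nd)^{O(s)}$. Apply Theorem 3.4(iii) with $\rho=\kappa\epsilon$. The middle term equals $\alpha/2$, and the stated $n$ and $T$ make $\mathcal E\le\alpha/2$. ∎

### A.3 Other fair metrics

**Proof of Theorem 4.1.** Appendix A.2 uses only that the noise is additive and satisfies (1). It therefore suffices to check (1) and the Lipschitz bound.

(a) Choose $A$ of full row rank whose kernel is the intersection of the $m$ sensitive subspaces. With $v=A(x-x')$, we can write $d_x^2(x,x')=\max_jv^\top Q_jv$, where $Q_j\succeq0$ and $\sum_jQ_j\succ0$. Put $c=4\log(2m)$, and use Gaussian noise with the compact convex set
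$$\mathcal W=\{W\succeq0:\langle Q_j,W\rangle\le1/c\text{ for all }j\}.$$

For $\xi\sim N(0,\rho W)$, the variable $U_j=c\,\xi^\top Q_j\xi/\rho$ is a combination of $\chi_1^2$ variables with nonnegative weights of sum at most one. By convexity, $\mathbb E\,e^{U_j/4}\le\mathbb E\,e^{\chi_1^2/4}=\sqrt2$. So $\mathbb E\max_jU_j\le4\log(\sqrt2m)\le c$. The noise thus has expected cost at most $\rho$, which gives (1).

If $d_x(x,x')=1$, then $vv^\top/c\in\mathcal W$, and Lemma A.1 gives $v^\top\bar Mv\le6kc$. By homogeneity, the calculation in Appendix A.1 gives the Lipschitz constant $2b\sqrt{kc/\rho}$.

(b) Take $A=I$ and $\mathcal W=\{\operatorname{diag}(w):w\ge0,\ \|w\|\le1\}$. Let the coordinates $\xi_j$ be independent and uniform on $[-\sqrt\rho\,w_j,\sqrt\rho\,w_j]$. A sign-invariant norm is monotone in the absolute values of the coordinates, so $\|\xi\|\le\sqrt\rho$ always. This gives (1) with the smaller benchmark.

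If $h$ reads the coordinates in $I$, then $M(h,W)=\sum_{j\in I}e_je_j^\top/w_j$. Let $v=x-x'$. Shifting $\xi_j$ by $v_j$ changes its law by at most $|v_j|/(2\sqrt\rho\,w_j)$ in total variation. Summing over $j\in I$,
$$|K_Wh(x)-K_Wh(x')|\le\rho^{-1/2}\langle M(h,W),\operatorname{diag}|v|\rangle .$$
For $v\ne0$, apply Lemma A.1 to $\operatorname{diag}|v|/\|v\|\in\mathcal W$. This gives $|F_T(x)-F_T(x')|\le6bk\|v\|/\sqrt\rho$. ∎

### A.4 Computational lower bounds

A *projection game* is a bipartite graph with left alphabet $\Sigma_L$, right alphabet $\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ on each edge $e=(u,v)$. A labeling $a$ of the vertices satisfies $e$ if $\pi_e(a_u)=a_v$. The *value* is the largest fraction of edges satisfied by a labeling. We discard isolated vertices. We write $w_e$ for the probability of edge $e$ under a random draw, and $w_u$ for the probability that its left endpoint is $u$.

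**Theorem A.2** (Minzer and Zheng, 2024). *For every $\eta'>0$, every sufficiently large power of two $q$, and every $\delta'>0$, it is NP-hard to distinguish projection games with alphabets of size at most $q$ and value at least $1-\delta'$ from those of value at most $q^{-1+\eta'}$.*

The plan is to encode the label twice, using two games. A game of low value gives a robust encoding, and a game of high value gives a fragile one. A robust learner must reveal which is which.

**Parameters.** Put $B_0=\log(4/\alpha)$. For a large power of two $q$, let
$$\theta=q^{-1+\eta/4},\qquad\Lambda=\Big\lfloor\frac{\alpha}{16B_0\theta}\Big\rfloor,\qquad m=\Big\lceil8\log\frac{4B_0q}{\alpha}\Big\rceil,\qquad\rho=\frac{\alpha\Lambda}{128B_0},\qquad\epsilon=8 .$$
Given a large $k$, choose the largest $q$ with $2qm\le k$. Then $q=\Omega_\alpha(k/\log k)$, so for large $k$,
$$\Lambda\ge1,\qquad k^{1-\eta/2}\epsilon\le\rho\le k.\tag{6}$$
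We apply Theorem A.2 with $\eta'=\eta/4$ and $\delta'=\theta$.

**Encoding.** Extend each $\pi_e$ to the linear map $\mathbb F_2^{\Sigma_L}\to\mathbb F_2^{\Sigma_R}$ sending the basis vector of $a$ to that of $\pi_e(a)$. For $y\in\{\pm1\}$, generate $\mathrm{Enc}(y)$ as follows, with independent draws:

- For each left vertex $u$, draw $c_u$ uniformly from $\mathbb F_2^{\Sigma_L}$.
- For each right vertex $v$, draw $c_v$ uniformly from $\mathbb F_2^{\Sigma_R}$ subject to $(-1)^{\sum_ac_v(a)}=y$.
- For each edge $e=(u,v)$, put $g_e=\pi_e(c_u)+c_v$.

The feature vector $x\in\{0,1\}^N$ lists all bits of the $c_u$ and the $g_e$. Give each bit of $c_u$ the weight $w_u$, and each bit of $g_e$ the weight $\Lambda w_e$. Round these weights up to integer powers of 4, and call the results $\omega_j$. Write $\|\xi\|_\omega^2=\sum_j\omega_j\xi_j^2$.

**Lemma A.3.** *If the value is at least $1-\theta$, then $\mathrm{Enc}(y)$ and $\mathrm{Enc}(-y)$ have a coupling under which the squared $\omega$-distance is always at most $\epsilon$.*

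**Proof.** Take an optimal labeling $a$. Flip bit $a_u$ of every $c_u$ and bit $a_v$ of every $c_v$. This preserves uniformity and reverses every parity, so it maps $\mathrm{Enc}(y)$ to $\mathrm{Enc}(-y)$. The string $g_e$ is unchanged if $e$ is satisfied, and changes in two bits otherwise. The squared distance is at most $4(1+2\Lambda\theta)\le8$. ∎

**Decoding.** Define a random decoder $D:\{0,1\}^N\to\{\pm1\}$. It picks the right endpoint $v$ of a random edge, and then $m$ independent random edges at $v$. On input $z=((c'_u),(g'_e))$, each chosen edge $e=(u,v)$ proposes the string $\pi_e(c'_u)+g'_e$. The decoder takes the coordinatewise majority $\hat c$ of these proposals, breaking ties toward zero, and outputs $(-1)^{\sum_a\hat c(a)}$.

Each realization of $D$ reads at most $2qm\le k$ bits. Put $f(z)=B_0\,\mathbb E\,D(z)$.

**Lemma A.4.** *Suppose the value is at most $\theta$. For every $x$ in the support of $\mathrm{Enc}(y)$ and every $z\in\{0,1\}^N$,*
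$$\ell(yf(z))\le\frac{3\alpha}4+\frac{4B_0}{\Lambda}\|z-x\|_\omega^2 .$$

**Proof.** Put $C=\|z-x\|^2_\omega$, and let $Z_u\subseteq\Sigma_L$ be the set of positions where $c'_u$ differs from $c_u$. Call $e=(u,v)$ *bad* if $g'_e\ne g_e$ or $|Z_u|>\Lambda$, and *good* otherwise. Then
$$C\ge\mathbb E_e\big[|Z_u|+\Lambda\mathbf 1\{g'_e\ne g_e\}\big]\ge\Lambda\,\mathbb P(e\text{ is bad}).$$

For a right vertex $v$, let
$$p_v=\max_{a\in\Sigma_R}\mathbb P\big(e\text{ is good and }a\in\{\pi_e(a'):a'\in Z_u\}\mid v\big).$$
Label each $v$ by a maximizer. Label each $u$ by a uniform element of $Z_u$, or arbitrarily if $Z_u$ is empty. In expectation this satisfies at least a fraction $\mathbb E\,p_v/\Lambda$ of the edges. Hence $\mathbb E\,p_v\le\Lambda\theta$.

A good edge proposes the correct bit $c_v(a)$ unless some element of $Z_u$ projects to $a$. Given $v$, each proposal for a given coordinate is therefore wrong with probability at most
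$$\nu_v=\mathbb P(e\text{ is bad}\mid v)+p_v,\qquad\text{where}\quad\mathbb E\,\nu_v\le C/\Lambda+\Lambda\theta.$$
If $\nu_v\le1/4$, Hoeffding's inequality and a union bound give $\hat c=c_v$ except with probability $qe^{-m/8}$. By Markov's inequality,
$$\phi:=\mathbb P(D(z)\ne y)\le4C/\Lambda+4\Lambda\theta+qe^{-m/8}.$$

We have $yf(z)=(1-\phi)B_0-\phi B_0$ and $\ell(-B_0)=\ell(B_0)+B_0$. Convexity gives $\ell(yf(z))\le e^{-B_0}+B_0\phi$. Each of $e^{-B_0}$, $4B_0\Lambda\theta$ and $B_0qe^{-m/8}$ is at most $\alpha/4$, which proves the lemma. ∎

**Proof of Theorem 3.6(i).** Extend $f$ to $\mathbb R^N$ by thresholding each coordinate at $1/2$. Each realization of $D$ becomes a tree in $\mathcal T_{k,2^k}$, so $f\in\mathcal F_{B_0}$. If $x'$ is thresholded to $z$ and $x$ is binary, then $\|z-x\|^2_\omega\le4\|x'-x\|^2_\omega$. For a game of value at most $\theta$, Lemma A.4 therefore gives
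$$\ell(yf(x'))\le\frac{3\alpha}4+\frac{\alpha}{8\rho}\|x'-x\|_\omega^2\tag{7}$$
for all $x$ in the support of $\mathrm{Enc}(y)$ and all $x'\in\mathbb R^N$. Multiplying coordinate $j$ by the rational number $\sqrt{\omega_j}$ makes the metric Euclidean and preserves the class of trees.

Suppose an efficient learner achieves inflation $\kappa\le\rho/\epsilon$. Let $\varphi_1,\varphi_2$ be Boolean formulas, exactly one of which is satisfiable. We show how to identify it.

Reduce the formulas to games by Theorem A.2, and let $\mathrm{Enc}_1,\mathrm{Enc}_2$ be their encodings. Define $P_*$ by drawing $Y$ uniformly and setting
$$X=(\mathrm{Enc}_1(Y),\mathrm{Enc}_2(Y)),$$
with the two blocks independent given $Y$. Squared distances add over the blocks. We can sample $P_*$ efficiently. Inequality (7) for the unsatisfiable block gives $\mathrm{OPT}_{\kappa\epsilon}\le\mathrm{OPT}_\rho\le7\alpha/8$. So with probability at least $2/3$, the learner returns $F$ with $L_\epsilon(F)\le\log2-\alpha$.

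Now consider the conflicting input
$$X^\circ=(\mathrm{Enc}_1(Y),\mathrm{Enc}_2(-Y)),$$
which we can also sample. If $\varphi_2$ is satisfiable, Lemma A.3 shows that the adversary can move $P_*$ to the law of $(X^\circ,Y)$ with budget $\epsilon$. If $\varphi_1$ is satisfiable, it can move $P_*$ to the law of $(X^\circ,-Y)$.

Let $\psi$ clip its argument to $[-2\log2,\,2\log2]$. The bounds $\ell(z)\ge\log2-z/2$ and $\ell\ge0$ imply $\ell(z)\ge\log2-\psi(z)/2$. Since $\psi$ is odd,
$$\mathbb E\big[Y\psi(F(X^\circ))\big]\ \begin{cases}\ge2\alpha&\text{if }\varphi_2\text{ is satisfiable},\\ \le-2\alpha&\text{if }\varphi_1\text{ is satisfiable}.\end{cases}$$
We estimate this expectation by sampling. Repeating the whole procedure and taking a majority identifies the satisfiable formula with exponentially small error. We impose a polynomial time limit, so the procedure returns some answer on every pair of formulas.

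Given any formula, fix its variables one at a time, using the procedure to choose between the two restrictions. If both restrictions are satisfiable, either choice preserves satisfiability. A satisfiable formula thus yields a satisfying assignment with high probability, and we accept only after checking that assignment. Hence $\mathrm{SAT}\in\mathrm{RP}$. By (6), the argument applies to $\kappa=k^{1-\eta}$. ∎

**Proof of Theorem 3.6(ii).** We simulate $f$ by stumps on additional features.

*A trigonometric extension.* For $x'\in\mathbb R^N$, let $\tilde f(x')=\mathbb E f(z)$, where the $z_j$ are independent Bernoulli variables with means $\sin^2(\pi x'_j/2)$. For binary $x$,
$$\mathbb P(z_j\ne x_j)=\sin^2\big(\pi(x'_j-x_j)/2\big)\le4(x'_j-x_j)^2.$$
By Lemma A.4 and Jensen's inequality, $\tilde f$ satisfies (7) when the value is at most $\theta$.

Expand each realization of $D$ in parities on the set $J$ of bits that it reads. There are at most $2^k$ coefficients, each of absolute value at most one. Moreover, $\mathbb E(-1)^{z_j}=\cos\pi x'_j$, and a product of cosines is an average of cosines of signed sums. Hence
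$$\tilde f(x')=\sum_{\zeta}a_\zeta\cos(\pi\langle\zeta,x'\rangle),\qquad\sum_\zeta|a_\zeta|\le B_02^k,$$
where $\zeta$ ranges over the vectors in $\{0,\pm1\}^N$ with at most $k$ nonzero entries. Also $\mathbb P(j\in J)\le m\omega_j$ and $m\le k$. By the Cauchy–Schwarz inequality, for every $\xi\in\mathbb R^N$,
$$\sum_\zeta|a_\zeta||\langle\zeta,\xi\rangle|\le B_02^k\,\mathbb E\sum_{j\in J}|\xi_j|\le B_02^kk\,\|\xi\|_\omega.\tag{8}$$

*New features and metric.* Append to each encoded point the $N^{O(k)}$ features $x_\zeta=\langle\zeta,x\rangle$. Inner products with $\zeta$ always refer to the original $N$ coordinates. Put $\tau=4^{-k}$. For a displacement with original part $\xi$ and appended part $(\xi_\zeta)$, define
$$d_x^2=\|\xi\|_\omega^2+\tau^{-2}\sum_\zeta\big(\xi_\zeta-\langle\zeta,\xi\rangle\big)^2.$$
This is a Mahalanobis metric with an invertible rational matrix. The second term vanishes between encoded points, so Lemma A.3 still holds.

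*The stump ensemble.* Choose a step function $\chi$ of total variation $O(1/\tau)$ that is within $\tau$ of $\cos\pi t$ on $(-1/\tau,1/\tau]$ and zero elsewhere. Then $|\chi(t)-\cos\pi t|\le\tau(1+|t|)$ for all $t$. The model
$$f'(x')=\sum_\zeta a_\zeta\,\chi(x'_\zeta)$$
is a stump ensemble of weight $O(B_02^k/\tau)$, which is at most $16^k$ for large $k$.

Let $x$ be an encoded point and let $r=d_x(x,x')$. Then
$$|x'_\zeta-\langle\zeta,x'\rangle|\le\tau r,\qquad|x'_\zeta|\le k+|\langle\zeta,\xi\rangle|+\tau r.$$
Together with (8), these bounds give
$$|f'(x')-\tilde f(x')|\le B_02^k\tau\,(1+k+kr+\tau r+\pi r)\le B_02^{-k}(k+5)(1+r).$$
Under budget $\rho$ we have $\mathbb E\,r\le\sqrt\rho\le\sqrt k$, so the expected error is at most $\alpha/8$ for large $k$. Combining this with (7) for $\tilde f$, a game of value at most $\theta$ has $L_\rho(f')\le\alpha$.

The reduction in part (i) now rules out inflation $k^{1-\eta/2}$ for stump ensembles of any weight $B\ge16^k$. Take $k=\lfloor\log_{16}B\rfloor$. For large $B$ we have $k^{1-\eta/2}\ge(\log B)^{1-\eta}$, which completes the proof. ∎
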